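\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond the Union Bound: Optimal Token-Level\\ Generalization Bounds for Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Token-level generalization bounds certify a language model from its training loss and its compressed size. Existing bounds of this kind apply a martingale inequality to each hypothesis and then take a union bound. We show that this strategy is lossy whichever inequality is used, and we determine the optimal bound. For any bounded loss and any finite list of bounded per-token statistics, the optimum is the value of an information-constrained problem on a single token. Our bound holds for arbitrarily dependent tokens at every sample size, and a lower bound matches it asymptotically even for independent documents. We derive closed forms for the log loss that pass the large-deviation limit of the union bound, including an empirical Bernstein bound whose variance term can be about half the empirical variance. For Top-1 error up to one half, we obtain the optimal bound explicitly. It gives the same guarantee as the best union bound to a model with up to twice as many bits.
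\end{abstract}

\section{Introduction}

A model that fits its training data and has a short description must generalize. \citet{lotfi2024unlocking} made this principle effective for large language models by counting tokens, rather than documents, as samples. They bound the expected loss on resampled next tokens by the training loss plus roughly $\Delta\sqrt{C/2}$, where $\Delta$ is the range of the loss and $C$ is the code length of the model per training token. \citet{finzi2025} replaced their use of Azuma's inequality with an empirical Freedman inequality. The resulting gap, $\Sigma\sqrt C+\Delta C$ with $\Sigma$ a measure of loss variation, is to our knowledge the state of the art for this problem.

Both proofs end with a union bound, which is tight when hypotheses deviate nearly independently. At the token level, however, every hypothesis faces the same tokens in the same contexts. A learner can spend bits to correlate its predictions with the tokens. It cannot spend bits to make the tokens themselves atypical, and the union bound charges for both possibilities. Separating the two gives the optimal bound. Our contributions are as follows:
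\begin{itemize}
\item In Section~\ref{sec:main}, we prove a token-level bound that contains those of \citet{lotfi2024unlocking} and \citet{finzi2025}, up to $O(\log m)$ extra bits of code length on $m$ tokens.
\item In Section~\ref{sec:lower}, we show that no bound using the same statistics is asymptotically smaller. We also identify the limit of arguments that bound one hypothesis at a time.
\item In Section~\ref{sec:mean}, we give a closed form for the smoothed log loss that passes this limit. It is exact when the training loss is a small enough fraction of the bound, and it is exact for Top-1 error whenever the bound is at most $1/2$.
\item In Section~\ref{sec:var}, we prove an empirical Bernstein bound with a variance term below the empirical variance. In Section~\ref{sec:vocab}, we remove the vocabulary size from the terms that multiply the complexity.
\end{itemize}

\section{Related Work}

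\textbf{Generalization bounds for language models.}
\citet{lotfi2023non} introduced prediction smoothing for document-level bounds, and token-level bounds followed in \citep{lotfi2024unlocking,finzi2025}. \citet{qiu2026} recently obtained better guarantees by constructing much shorter codes. We improve the inequality into which a code length is inserted, so the two advances can be combined.

\textbf{Non-IID concentration.}
Martingale versions of the kl and empirical Bernstein inequalities are well developed \citep{seldin2012,howard2021,chugg2023,chugg2025}. On a countable class, they give $h$ the guarantee of a single hypothesis at confidence level $\delta P(h)$. For classification on fresh IID examples, this is essentially unimprovable \citep{langford2005}. We show that it can be improved when the contexts are held fixed.

\textbf{Information-theoretic bounds.}
Mutual information bounds were developed in \citep{xu2017,bu2020}. The work closest to ours is that of \citet{masiha2021}, who bound the expected gap for IID data by a one-sample rate-distortion problem, allowing distribution mismatch and auxiliary losses. Our function $B$ below is a conditional, worst-case analogue of theirs. In their setting the one-sample problem is a lossy relaxation, and they note the difficulty of maximizing it over data distributions in closed form. We show that at the token level it is exact, and we carry out the maximization in the cases listed above.

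\textbf{Techniques.}
Conditioning on the failure event is an idea of \citet{marton1986}, and \citet{sefidgaran2022} use a related change of measure for generalization. Our lower bound adapts the covering argument of rate-distortion theory \citep{marton1974}. At zero training error, our Top-1 formula reduces to an inequality of \citet{harremoes2001} between entropy and collision probability.

\section{Background}

\textbf{Token-level risk.}
Tokens $x_1,\dots,x_m$ from a vocabulary $\cV$ of size $V\ge2$ have an arbitrary joint law $p$. A hypothesis $h$ maps each context $x_{<i}$ to a prediction $q_i=q_h(x_{<i})$ in a set $\cQ$. For a loss $\ell:\cQ\times\cV\to[0,1]$, let
\[
R(h)=\frac1m\sum_{i=1}^m\sum_{x\in\cV}p(x|x_{<i})\,\ell(q_i,x),\qquad
\hat R(h)=\frac1m\sum_{i=1}^m\ell(q_i,x_i).
\]
Hypotheses belong to a countable class with a prior $P$ chosen before the data. The complexity is $C(h)=(1+\log 1/P(h))/m$. Logarithms are natural unless marked otherwise.

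\textbf{Training statistics.}
A bound may use more than $\hat R(h)$, for example a variance. We therefore fix any $T:\cQ\times\cV\to[0,1]^d$ and write $\hat T(h)=\frac1m\sum_iT(q_i,x_i)$. Inequalities between vectors and additions of scalars to vectors are coordinatewise. Both $\ell$ and $T$ may also depend on side information $z(x_{<i})$ that is common to all hypotheses. We use this only in Section~\ref{sec:vocab} and suppress it in the notation.

\textbf{Prediction smoothing.}
When $q$ is a distribution on $\cV$, the smoothed model $(1-\alpha)q+\alpha/V$ has negative log-likelihood (NLL) equal to $a+\Delta\,\ell(q,x)$ bits. Here $a=-\log_2(1-\alpha+\alpha/V)$ and
\begin{equation}\label{eq:nll}
\Delta=\log_2\Big(1+\frac{(1-\alpha)V}{\alpha}\Big),\qquad
\ell(q,x)=1-\frac1\Delta\log_2\big(1+(2^\Delta-1)q(x)\big).
\end{equation}
A bound $r$ on $R(h)$ is thus a bound of $a+\Delta r$ bits per token. In these units, the main theorem of \citet{lotfi2024unlocking} reads
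\begin{equation}\label{eq:azuma}
R(h)\le\hat R(h)+\hat w\sqrt{\frac{\log 1/P(h)+\log1/\delta}{2m}},
\end{equation}
where $\hat w\le1$ is the root mean square of the ranges of the functions $\ell(q_i,\cdot)$.

\section{Optimal Token-Level Generalization Bounds}

In this section, we reduce generalization on $m$ dependent tokens to a problem about one token. We then show that the reduction is asymptotically lossless.

\subsection{A Bound Without a Union over Hypotheses}\label{sec:main}

An \emph{experiment} is a finitely valued random triple $(U,Q,X)$, with $Q\in\cQ$ and $X\in\cV$, together with a distribution $p_u$ on $\cV$ for each value $u$ of $U$. Any side information is a function of $U$. One should think of $U$ as a context, $p_U$ as the true next-token law, $Q$ as the prediction and $X$ as the training token. The resampled token $X'$ is drawn from $p_U$, independently of $(Q,X)$ given $U$. An experiment has two costs,
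\[
I=I(Q;X\mid U),\qquad D=\E\,\KL(P_{X|U}\,\|\,p_U).
\]
The first measures what the prediction knows about the training token. The second measures how atypical that token is. With $\sup\emptyset=-\infty$, define the nondecreasing function
\begin{equation}\label{eq:B}
B(\tau,c,\eta)=\sup\big\{\E\,\ell(Q,X')\ :\ \E\,T(Q,X)\le\tau,\ \ I\le c,\ \ D\le\eta\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $N=(m+1)^d(m\log V+2)$ and $\eta=\frac1m\log(N/\delta)$. With probability at least $1-\delta$, every hypothesis $h$ satisfies
\begin{equation}\label{eq:main}
R(h)\ \le\ B\big(\hat T(h)+\tfrac1m,\ C(h),\ \eta\big)\ \le\ B\big(\hat T(h)+\tfrac1m,\ C(h),\ 0\big)+\sqrt{\eta/2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains a sketch followed by the proof.

The code length enters only the budget for $I$, while the budget for $D$ is $O(\log m/m)$ however large the model is. Replacing $U$ by $(U,Q)$ changes the costs $(I,D)$ to $(0,I+D)$, so
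\begin{equation}\label{eq:merge}
B(\tau,c,\eta)\le B(\tau,0,c+\eta).
\end{equation}
Equation~\eqref{eq:azuma} and the inequality of \citet{finzi2025} are both upper bounds on the right-hand side of \eqref{eq:merge}, as we verify in Appendix~\ref{app:recover}.

\subsection{The Bound Cannot Be Improved}\label{sec:lower}

Call a nondecreasing function $F_m(\tau,c)$ a \emph{certificate at level $\delta_m$} if, for every source, side information, class and prior, with probability at least $1-\delta_m$ all $h$ satisfy $R(h)\le F_m(\hat T(h),C(h))$.

\begin{theorem}\label{thm:lower}
Let $m=nL\to\infty$ with $L/\log m\to\infty$. Let $F_m$ be a certificate at level $\delta_m\le1/2$, required to be valid only for sources made of $n$ IID documents of length $L$. Suppose that $\eta_0=0$ or $0<\eta_0<\liminf\frac1m\log(1/\delta_m)$. Then for all $\tau$, all $c\ge0$ and all $\zeta>0$,
\[
\liminf_{m\to\infty}F_m(\tau+\zeta,\ c+\zeta)\ \ge\ B(\tau,c,\eta_0).
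\]
For $c=0$, this holds even if $F_m$ is valid only for classes with one hypothesis.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\textbf{Optimality.}
Taking $\eta_0=0$ shows that $B(\tau,c,0)$ is the optimal bound when the code length per token is held fixed, as it is for compute-optimal models at a fixed precision.

\textbf{The limit of union bounds.}
A union bound uses a one-hypothesis certificate at level $\delta P(h)\approx e^{-mc}$. By the last part of the theorem, it cannot asymptotically go below $B(\tau,0,c')$ for any $c'<c$. Thus \eqref{eq:merge} is exactly what the union bound loses. For the NLL or the Top-1 error with $T=\ell$, its limit is
\begin{equation}\label{eq:kl}
B(\tau,0,c)=\max\{r:\kl(\tau\|r)\le c\},
\end{equation}
where $\kl$ is the binary relative entropy (Appendix~\ref{app:recover}).

\textbf{Independent documents.}
\citet{lotfi2024unlocking} suggest combining token-level bounds with the independence between documents. For the risk $R(h)$ and certificates of the above form, Theorem~\ref{thm:lower} shows that independence brings no asymptotic gain once documents are much longer than $\log m$.

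\section{Closed-Form Bounds}

We now turn Theorem~\ref{thm:main} into explicit formulas. Throughout, $\varepsilon=\sqrt{\eta/2}+4/\sqrt m$, with $\eta$ computed for $d=5$. This remainder does not depend on the model. For $m=1.2\cdot10^{12}$, $V=32000$ and $\delta=0.05$, it is below $2\cdot10^{-5}$. The proofs are in Appendix~\ref{app:closed}.

\subsection{Bounds from the Training Loss}\label{sec:mean}

A prediction cannot be confident in two tokens at once. For $\sigma\in(0,1]$, call $\ell$ \emph{$\sigma$-separated} if $\ell(q,x)+\ell(q,y)\ge\sigma$ for all $q$ and all $x\ne y$. The Top-1 error is $1$-separated. The loss \eqref{eq:nll} is convex and decreasing in $q(x)$, and $q(x)+q(y)\le1$. It is therefore separated with $\sigma$ equal to twice its value at $q(x)=1/2$:
\[
\sigma=\frac2\Delta\big(1-\log_2(1+2^{-\Delta})\big).
\]
Let $A$ range over the one-parameter family of random variables with $\Pr(A=0)=\Pr(A\in\{\sigma,1\})=1/2$. For $\lambda>0$, define
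\[
t_\sigma(\lambda)=\min_A\frac{-\log\E e^{-\lambda A}}{\E A},\qquad
\rho=\begin{cases}1+\sigma-\sqrt{2\sigma},&\sigma\le1/2,\\ 1/2,&\sigma\ge1/2.\end{cases}
\]
Note that $\rho<1$. For $0\le\tau<r$, define
\[
J(\tau,r)=\tau\log\frac\tau r+(2r-\tau)\log\frac{2r-\tau}r.
\]

\begin{theorem}\label{thm:mean}
Let $\ell$ be $\sigma$-separated and let $T=\ell$.

(i) For all $\tau,c\ge0$,
\begin{equation}\label{eq:mean}
B(\tau,c,0)\ \le\ \inf_{\lambda>0}\frac{\lambda\tau+c}{t_\sigma(\lambda)}\ \le\ \tau+\rho c+\sqrt{2\rho\tau c+\rho^2c^2}.
\end{equation}
In particular, with probability at least $1-\delta$, every $h$ satisfies
\[
R(h)\le\hat R(h)+\rho C(h)+\sqrt{2\rho\hat R(h)C(h)+\rho^2C(h)^2}+\varepsilon.
\]

(ii) Let $\ell$ be the loss \eqref{eq:nll} or the Top-1 error, with $\cQ$ the set of all distributions on $\cV$. For $0\le\tau<r\le1/2$, we have $B(\tau,J(\tau,r),0)\ge r$. Equality holds if $\tau=0$, or if $\lambda=\log\frac{2r-\tau}\tau$ satisfies
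\begin{equation}\label{eq:exact}
(1-\sigma)\log\frac2{1+e^{-\lambda}}\ \ge\ \frac{e^{-\lambda\sigma}-e^{-\lambda}}{1+e^{-\lambda}}.
\end{equation}
This condition always holds for the Top-1 error. For the NLL, it holds whenever $\tau/r$ is below a positive threshold that depends only on $\Delta$.
\end{theorem}

\textbf{Log loss.}
As $c\to0$, the best union bound \eqref{eq:kl} has gap asymptotic to $\sqrt{2\tau(1-\tau)c}$, and ours has gap asymptotic to at most $\sqrt{2\rho\tau c}$. Ours is therefore strictly smaller for small $c$ whenever $0<\tau<1-\rho$. For $\Delta=18$ bits we have $\rho\approx0.64$, which covers training losses up to $6.4$ bits above $a$. In the same limit, part (ii) shows that our gap is within a factor $\sqrt{2\rho}<1.14$ of optimal.

\textbf{Top-1 error.}
Here the optimal bound replaces $\kl(\tau\|r)$ in \eqref{eq:kl} by $J(\tau,r)$. For $\tau<r<1/2$,
\begin{equation}\label{eq:two}
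\kl(\tau\|r)<J(\tau,r)\le2\,\kl(\tau\|r),\qquad\lim_{\tau\uparrow r}\frac{J(\tau,r)}{\kl(\tau\|r)}=2(1-r).
\end{equation}
Every such guarantee therefore tolerates a strictly longer code than the union bound allows, by a factor that approaches $2$ at low error rates.

\subsection{A Bernstein Bound with Less Than the Variance}\label{sec:var}

Let $y(q)$ be a fixed minimizer of $\ell(q,\cdot)$, which for the NLL is a most likely token. Define the margin $M(q,x)=\ell(q,x)-\ell(q,y(q))$, and write $M_i=M(q_i,x_i)$. Let $\hat e$ be the fraction of training positions with $x_i\ne y(q_i)$. Fix any baseline $\beta:\cQ\to[0,1]$.

\begin{theorem}\label{thm:var}
For any loss with values in $[0,1]$, with probability at least $1-\delta$, every $h$ satisfies
\[
R(h)\le\hat R(h)+\sqrt{2\min(\hat v_1,\hat v_2)\,C(h)}+C(h)+\varepsilon,
\]
where, with the convention $0/0=0$,
\[
\hat v_1=\frac1m\sum_i\big(\ell(q_i,x_i)-\beta(q_i)\big)^2,\qquad
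\hat v_2=\frac1m\sum_iM_i^2-\frac1{2\hat e}\Big(\frac1m\sum_iM_i\Big)^2.
\]
\end{theorem}

When $\beta(q)$ is the model's own expected loss, $\hat v_1$ is the variance proxy of \citet{finzi2025}. The term $\hat v_2$ is new. It is strictly below the empirical variance of the margins whenever $\hat e<1/2$ and some margin is nonzero.

For example, take a model that always puts the same mass on its top token and spreads the rest evenly, so that every mistake has the same margin $M_0$. The empirical variance is then $\hat e(1-\hat e)M_0^2$, and the proxy of \citet{finzi2025} is at least this large. In contrast, $\hat v_2=\hat eM_0^2/2$.

\subsection{Removing the Vocabulary Size}\label{sec:vocab}

Measured in bits, the term $C(h)$ in Theorem~\ref{thm:var} becomes $\Delta C(h)$, which grows with $\log V$. This is the largest term in the evaluations of \citet{finzi2025}. Theorem~\ref{thm:mean}(ii) with $\tau=0$ shows that a term of this order is unavoidable under uniform smoothing. It can be avoided by smoothing toward a reference predictor $g$. The reference is specified in advance but may learn from earlier tokens, as an online $n$-gram model does.

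\begin{theorem}\label{thm:vocab}
Suppose $g(x|x_{<i})\ge2^{-\Lambda}$ always. Fix $\alpha\in(0,1)$ and let $p_h=(1-\alpha)q_h+\alpha g$. Let $\bar Y$ and $\hat v_Y$ be the empirical mean and variance of $Y_i=\log_2\frac{p_h(x_i|x_{<i})}{\alpha g(x_i|x_{<i})}$. With probability at least $1-\delta$, for every $h$, the token-level NLL of $p_h$ in bits exceeds its training NLL by at most
\[
\sqrt{2\hat v_Y\,C(h)}+\bar Y\,C(h)+(\Lambda+\log_21/\alpha)\,\varepsilon.
\]
\end{theorem}

The coefficient $\bar Y$ equals $\log_2 1/\alpha$ plus the training advantage of $p_h$ over $g$. Both $\bar Y$ and $\hat v_Y$ stay bounded as $V$ grows, provided the training losses of $g$ have a bounded second moment. Unlike Theorems~\ref{thm:mean} and~\ref{thm:var}, this result needs no new inequality. It combines interpolation smoothing \citep{jelinek1980} with the idea of subtracting the loss of an online predictor \citep{mhammedi2019}.

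\section{Comparing the Bounds}

Table~\ref{tab} evaluates the bounds that use only the training loss and the code length. The inputs are illustrative and are not measurements of trained models. The last two columns enclose the optimal bound, so they show how much room remains for any method with these inputs.

\begin{table}[h]
\centering\small
\begin{tabular}{lcc|cccc}
\toprule
Loss & Training & $C(h)$ & Azuma \eqref{eq:azuma} & Best union \eqref{eq:kl} & Ours \eqref{eq:mean} & Lower bound\\
\midrule
NLL, $\Delta=18$ & 3.00 & 0.01 & 4.27 & 4.03 & \textbf{3.92} & 3.83\\
NLL, $\Delta=18$ & 3.00 & 0.10 & 7.02 & 6.66 & \textbf{6.51} & 6.28\\
NLL, $\Delta=8$ & 0.40 & 0.05 & 1.66 & 1.19 & \textbf{1.02} & 1.02\\
Top-1 error (\%) & 5.0 & 0.05 & 20.8 & 14.9 & \textbf{12.7} & 12.7\\
\bottomrule
\end{tabular}
\caption{\textbf{The closed form passes the union bound and is close to optimal.} NLL entries are bits above $a$. We take $\hat w=1$, use the first inequality in \eqref{eq:mean}, and omit terms that vanish as $m\to\infty$. The lower bound is from Theorem~\ref{thm:mean}(ii).}
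\label{tab}
\end{table}

\section{Conclusion}

We determined the asymptotically optimal token-level bound for any bounded loss and any finite list of per-token statistics, and we showed that union bounds do not attain it in general. The optimality is in the worst case over sources and priors, so assumptions about either could give more. Like its predecessors, our bound concerns resampled tokens in the training contexts.

For the log loss outside the range \eqref{eq:exact}, we know the optimum as the variational formula \eqref{eq:B} and have only enclosed it between closed forms. An exact formula there remains open. It would also be useful to evaluate Theorems~\ref{thm:var} and~\ref{thm:vocab} on trained models, particularly in low-error domains such as code and antibody sequences.

\appendix

\section{The Optimal Token-Level Bound}

\subsection{Proof of the Main Theorem}\label{app:main}

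\textit{Proof sketch.} The argument has three steps.
\begin{itemize}
\item Round the statistics and the code length to a grid of at most $N$ points.
\item Condition on a violation at one grid point. A uniformly random position then defines an experiment, whose cost $I$ is controlled by the code length and whose cost $D$ is controlled by the probability of the violation.
\item If the violation were likely, this experiment would contradict the definition of $B$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K(h)=\min\{\log1/P(h),\,m\log V\}$. Consider the pairs $(\tau,c)$ with $\tau\in\{0,\frac1m,\dots,1\}^d$ and $mc\in\{0,1,\dots,\lceil m\log V\rceil\}$. There are at most $N$ of them. Fix one, and let $\mathcal E\subseteq\cV^m$ be the set of sequences for which some $h$ satisfies
\[
\hat T(h)\le\tau,\qquad K(h)\le mc,\qquad R(h)>B(\tau,c,\eta).
\]
We claim that $p(\mathcal E)<e^{-m\eta}=\delta/N$.

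Suppose not. Choose one such hypothesis for each sequence in $\mathcal E$. Draw $X_{\le m}$ from $p(\cdot|\mathcal E)$, and let $H$ be the hypothesis chosen for it. Let $\mathbf i$ be an independent uniform position, and set
\[
U=(\mathbf i,X_{<\mathbf i}),\qquad Q=q_H(X_{<\mathbf i}),\qquad X=X_{\mathbf i},\qquad p_U=p(\cdot|X_{<\mathbf i}).
\]
Here $p_U$ comes from the original, unconditioned source. This experiment has $\E T(Q,X)=\E\hat T(H)\le\tau$. By the chain rule for relative entropy,
\[
mD=\KL\big(p(\cdot|\mathcal E)\,\|\,p\big)=\log1/p(\mathcal E)\le m\eta.
\]
If $c\ge\log V$, then $I\le\log V\le c$. Otherwise every chosen hypothesis has $\log1/P(h)\le mc$. Data processing and the chain rule for mutual information then give
\[
mI\le\sum_{i=1}^mI(H;X_i\mid X_{<i})=I(H;X_{\le m})\le\mathrm{Ent}(H)\le\E\log1/P(H)\le mc,
\]
where $\mathrm{Ent}$ is the Shannon entropy, bounded by Gibbs' inequality. The experiment is therefore feasible in \eqref{eq:B}. Its value is $\E\ell(Q,X')=\E R(H)>B(\tau,c,\eta)$, a contradiction.

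With probability at least $1-\delta$, none of the events $\mathcal E$ occurs. Given $h$, round $\hat T(h)$ and $K(h)/m$ up to the grid. The rounded values are at most $\hat T(h)+1/m$ and $C(h)$, so monotonicity of $B$ gives the first inequality in \eqref{eq:main}.

For the second inequality, take any feasible experiment and replace $p_U$ by $P_{X|U}$. This makes $D=0$ and leaves $I$ and $\E T(Q,X)$ unchanged. The value changes by at most the expected total variation distance between $p_U$ and $P_{X|U}$. By the inequalities of Pinsker and Jensen, this distance is at most $\sqrt{\eta/2}$.
\end{proof}

\subsection{Recovering Earlier Bounds}\label{app:recover}

In every experiment, $\KL(P_{UQX}\|P_{UQX'})=I+D$. Let $w(q)$ be the range of $\ell(q,\cdot)$. Pinsker's inequality given $(U,Q)$, followed by Cauchy--Schwarz, yields
\[
\E\ell(Q,X')-\E\ell(Q,X)\le\sqrt{\E[w(Q)^2]\,(I+D)/2}.
\]
With $T=(\ell,w^2)$, Theorem~\ref{thm:main} thus gives \eqref{eq:azuma}, with the statistics increased by $1/m$ and $1/\delta$ replaced by $eN/\delta$.

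For distributions $\mu,\nu$ on a finite set and a function $W>0$, the Donsker--Varadhan inequality and $\log y\le y-1$ give
\begin{equation}\label{eq:dv}
\E_\mu\log W\le\KL(\mu\|\nu)+\E_\nu W-1.
\end{equation}
Let $f=f(U,Q,x)$ satisfy $f\le k$ with $k>0$, and abbreviate $f(U,Q,X)$ to $f(X)$. Taking $W=1-tf/k$ with $t\in(0,1)$ gives
\[
\E f(X')-\E f(X)\le\frac kt\Big(I+D+\E\,v\big(-tf(X)/k\big)\Big),\qquad v(x)=x-\log(1+x).
\]
For $f=\ell-\beta$, this is the bound of \citet[Theorem 3.1 and Lemma 3.2]{finzi2025}, with $t$ and $k$ in the roles of their $s$ and $\Delta$.

We record a consequence for later use. For $x\le t$ we have $v(-x)\le x^2/(2(1-t))$, and for $u,c\ge0$,
\begin{equation}\label{eq:opt}
\inf_{0<t<1}\Big\{\frac ct+\frac{tu}{2(1-t)}\Big\}=c+\sqrt{2uc}.
\end{equation}
Hence, when $D=0$,
\begin{equation}\label{eq:bern}
\E f(X')-\E f(X)\le\sqrt{2I\,\E[f(X)^2]}+kI.
\end{equation}
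The case $k=0$ follows by letting $k\downarrow0$.

Finally, we verify \eqref{eq:kl}. Data processing gives $\kl(\E\ell(Q,X)\,\|\,\E\ell(Q,X'))\le I+D$, which proves the upper bound. For the lower bound, take $U$ constant and let $Q$ be the point mass on one of two tokens. Give the other token probability $\tau$ under $P_X$ and probability $r$ under $p_U$.

\subsection{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an experiment that is feasible for $B(\tau,c,\eta_0)$, let $r$ be its value, and fix $\zeta'>0$. Discard values of $U$ that have probability zero. If $c=0$, replace $U$ by $(U,Q)$. This preserves feasibility and makes $Q$ a function of $U$.

\emph{The source.}
Each document starts with a header of $k=\lceil3\log_2m\rceil$ independent tokens, uniform on two fixed symbols. Note that $k/L\to0$. The remaining positions form the body. They carry fixed labels $u_1,\dots,u_{L-k}$, whose frequencies converge to the law of $U$. The token at body position $j$ is drawn independently from $p_{u_j}$, and its side information is that of $u_j$. Call this source $p$. Let $\tilde p$ be the same source with $P_{X|U=u_j}$ in place of $p_{u_j}$. Under both, the $n$ headers are distinct with probability at least $1-n^22^{-k}\ge1-1/m$.

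\emph{The class.}
A hypothesis is a table with one prediction for each pair of a header and a body position. Inside headers it makes a fixed prediction. Draw $\lfloor e^{m(c+\zeta/2)}\rfloor$ tables with all entries independent, using the law $P_{Q|U=u_j}$ at position $j$. Give the draws equal prior mass, so that $C(h)\le c+\zeta$ for large $m$. If $c=0$, all tables coincide and the class has one element.

\emph{Covering.}
Index the body positions of all documents by $i$, and write $u_i$ for their labels. Call a sequence $(q_i,x_i)_i$ \emph{typical} if every triple $(u_i,q_i,x_i)$ lies in the support of $(U,Q,X)$, and the empirical law of the triples is within total variation $\theta$ of $P_{UQX}$. Headers occupy a vanishing fraction of positions. We can therefore fix $\theta>0$ so small that, for large $m$, typicality implies
\[
\hat T(h)\le\tau+\zeta,\qquad R(h)\ge r-\zeta',\qquad
\prod_i\frac{P_{Q|UX}(q_i|u_i,x_i)}{P_{Q|U}(q_i|u_i)}\le e^{m(c+\zeta/4)}
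\]
for any table $h$ that makes the predictions $q_i$. Here $R(h)$ is computed under $p$.

Draw $x\sim\tilde p$, and then draw each $q_i$ independently from $P_{Q|UX}(\cdot|u_i,x_i)$. By the law of large numbers, the result is typical with probability tending to one. So with $\tilde p$-probability tending to one, $x$ has distinct headers and the conditional probability of typicality given $x$ is at least $1/2$.

Fix such an $x$. Since its headers are distinct, the predictions of a random table are independent with laws $P_{Q|U}(\cdot|u_i)$. By the bound on the product above, they are typical with probability at least $\frac12e^{-m(c+\zeta/4)}$. The probability that no table is typical is then at most $\exp(-e^{m\zeta/4}/4)$. Averaging over $x$, we can fix the tables so that the event $\mathcal E$ that some table is typical satisfies $\tilde p(\mathcal E)\to1$.

\emph{Change of measure.}
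If $D=0$, then $p=\tilde p$, so $p(\mathcal E)>1/2\ge\delta_m$ for large $m$. Otherwise $\KL(\tilde p\|p)=m(D+o(1))$, and data processing gives
\[
\tilde p(\mathcal E)\log1/p(\mathcal E)\le\KL(\tilde p\|p)+\log2.
\]
Hence $p(\mathcal E)\ge e^{-m(\eta_0+o(1))}>\delta_m$ for large $m$. In both cases, the certificate holds on some sequence in $\mathcal E$. For the typical table $h$ on that sequence,
\[
r-\zeta'\le R(h)\le F_m(\hat T(h),C(h))\le F_m(\tau+\zeta,c+\zeta).
\]
Since $\zeta'$ and the experiment were arbitrary, the theorem follows.
\end{proof}

\section{Proofs of the Closed-Form Bounds}\label{app:closed}

\subsection{An Information Inequality}

The gain over the union bound comes from the following lemma. Case (b) uses the fact that $X$ and $X'$ have the same law, which is the constraint lost in \eqref{eq:merge}. For $s\ge0$, write
\[
\omega(x)=e^x-1-x,\qquad\gamma_s(z)=e^{-s}(2+2s-z)-1.
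\]
The function $\gamma_s$ is the tangent to $z\mapsto2e^{-z/2}-1$ at $z=2s$.

\begin{lemma}\label{lem}
Let $\xi=(Z,S)$ be a finitely valued random pair, where $Z:\cV\to[0,\infty)$ and $S\subseteq\cV$. Suppose that $Z=0$ on $S$ and $\gamma_s(Z)>0$ off $S$. Let $X$ have law $\mu$ and be jointly distributed with $\xi$, and let $X'\sim\mu$ be independent of $\xi$. Assume one of the following:
\begin{itemize}
\item[(a)] $\Pr(X'\in S)\le1/2$;
\item[(b)] some token $x_0$ has $\mu(x_0)>1/2$, and $S=\{x_0\}$ whenever $x_0\in S$.
\end{itemize}
Then
\[
\E Z(X')+\E\big[\one\{X\notin S\}\log\gamma_s(Z(X))\big]\le I(\xi;X).
\]
\end{lemma}

\begin{proof}
Let $G=1$ on $S$ and $G=\gamma_s(Z)$ off $S$. The quantity to be bounded is $\E Z(X')+\E\log G(X)$, and
\begin{equation}\label{eq:pm}
Z+e^sG=\begin{cases}1+s+\omega(s)=e^s&\text{on }S,\\ 1+s-\omega(s)&\text{off }S.\end{cases}
\end{equation}
We apply \eqref{eq:dv} to the laws of $(\xi,X)$ and $(\xi,X')$, whose divergence is $I(\xi;X)$.

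In case (a), take $W=e^sG$. By \eqref{eq:pm},
\[
\E Z(X')+\E\log G(X)\le I(\xi;X)+\big(2\Pr(X'\in S)-1\big)\omega(s)\le I(\xi;X).
\]

In case (b), let $b=1-\mu(x_0)<1/2$. By continuity, there is a $\kappa\in[0,s]$ with
\begin{equation}\label{eq:k1}
(1-b)\,\omega(s-\kappa)=b\,\omega(s).
\end{equation}
The function $\omega$ is log-concave on $(0,\infty)$, because $\omega'(x)^2-\omega(x)\omega''(x)=1-(1-x)e^x\ge0$. Hence $\omega(s-\kappa)\omega(s+\kappa)\le\omega(s)^2$. Multiplying \eqref{eq:k1} by $\omega(s+\kappa)/\omega(s)$ gives
\begin{equation}\label{eq:k2}
b\,\omega(s+\kappa)\le(1-b)\,\omega(s).
\end{equation}
If $s=0$, then $\kappa=0$ and \eqref{eq:k2} holds trivially. Now take
\[
W(x)=e^sG(x)\exp\big(\kappa\one\{x\ne x_0\}-\kappa\one\{x_0\in S\}\big).
\]
Since $\Pr(X\ne x_0)=b$, inequality \eqref{eq:dv} gives $\E Z(X')+\E\log G(X)\le I(\xi;X)+\E\Phi$, where
\[
\Phi=\sum_x\mu(x)\big(Z(x)+W(x)\big)-1-s-\kappa b+\kappa\one\{x_0\in S\}.
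\]
It remains to show that $\Phi\le0$ for every value of $\xi$.

If $x_0\in S$, then $Z+W$ equals $e^{s-\kappa}$ at $x_0$ and $1+s-\omega(s)$ elsewhere. By \eqref{eq:k1},
\[
\Phi=(1-b)\,\omega(s-\kappa)-b\,\omega(s)=0.
\]
If $x_0\notin S$, then $Z+W=1+s-\omega(s)$ at $x_0$. Elsewhere, $Z\ge0$ and \eqref{eq:pm} give $Z+W\le e^\kappa(Z+e^sG)\le e^{s+\kappa}$. By \eqref{eq:k2},
\[
\Phi\le b\,\omega(s+\kappa)-(1-b)\,\omega(s)\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

\emph{Step 1: choosing $s$.}
Fix $\lambda>0$ and let $t=t_\sigma(\lambda)>0$. Let $\chi$ be the chord of $y\mapsto e^{-\lambda y}$ over $[\sigma,1]$. A variable $A$ with $\E[A\mid A>0]=y$ has $\E A=y/2$ and $\E e^{-\lambda A}=(1+\chi(y))/2$. By the definition of $t$, the convex function $2e^{-ty/2}-1-\chi(y)$ is therefore nonnegative on $[\sigma,1]$ and vanishes at some $y_*$. Since $y_*$ is a minimizer, the tangent at $y_*$ is also nonnegative on $[\sigma,1]$. With $s=ty_*/2$, this says that
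\begin{equation}\label{eq:tan}
\gamma_s(ty)\ge\chi(y)\ge e^{-\lambda y}\qquad\text{for }y\in[\sigma,1].
\end{equation}

\emph{Step 2: rounding the loss.}
Take an experiment with $D=0$ and condition on $U=u$. Then $X$ and $X'$ both have law $\mu=p_u$. Let $x_0$ be a most likely token under $\mu$, and put $\pi(x)=(1-\ell(Q,x)/\sigma)_+$. Separation gives $\pi(x)+\pi(y)\le1$ for $x\ne y$.

Draw an independent $\Theta$ uniformly from $[0,1)$. Put $x_0$ in $S$ if $\Theta<\pi(x_0)$, and put $x\ne x_0$ in $S$ if $\Theta\ge1-\pi(x)$. Define $\tilde\ell(x)=0$ on $S$ and $\tilde\ell(x)=\max\{\ell(Q,x),\sigma\}$ off $S$. Given $Q$, each token $x$ lies in $S$ with probability $\pi(x)$. The average of $\tilde\ell(x)$ over $\Theta$ is therefore $\ell(Q,x)$.

If $\mu(x_0)>1/2$, condition (b) of Lemma~\ref{lem} holds, because $\pi(x_0)\le1-\pi(x)$ for $x\ne x_0$. If $\mu(x_0)\le1/2$, we claim that $\sum_x\mu(x)\pi(x)\le1/2$, which gives condition (a). This is clear if $\max\pi\le1/2$. If instead $\pi(y)>1/2$ for some $y$, the sum is at most $\mu(y)\pi(y)+(1-\mu(y))(1-\pi(y))$, which is at most $1/2$ since $\mu(y)\le1/2$.

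Apply Lemma~\ref{lem} with $Z=t\tilde\ell$. Use \eqref{eq:tan} and the data processing inequality $I(\xi;X)\le I(Q;X)$, and average over $u$. The result is
\[
t\,\E\ell(Q,X')-\lambda\,\E\ell(Q,X)\le I.
\]
This proves the first inequality in \eqref{eq:mean}.

\emph{Step 3: the square-root form.}
The mean $\nu=\E A$ ranges over $[\sigma/2,1/2]$, and $\E A^2=(1+\sigma)\nu-\sigma/2$. Hence
\[
\frac{\operatorname{Var}A}{\E A}=1+\sigma-\frac\sigma{2\nu}-\nu\le\rho,
\]
with the maximum attained at $\nu=\min\{\sqrt{\sigma/2},1/2\}$.

Let $\psi(\lambda)=\log\E e^{-\lambda A}$. Then $-\psi'''(\lambda)$ is the third central moment of $A$ under the law tilted by $e^{-\lambda A}$. For $\lambda\ge0$, this law has mass $u\ge1/2$ at zero. Write $\nu'$ for its mean, so that $y_0=\nu'u/(1-u)\ge\nu'$ is the mean of $A-\nu'$ given $A>0$. For $y\ge-2y_0$, we have $y^3\ge y_0^3+3y_0^2(y-y_0)$. The third central moment is thus at least
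\[
-u\nu'^3+(1-u)y_0^3=u\nu'(y_0^2-\nu'^2)\ge0.
\]
It follows that $\psi''(\lambda)\le\operatorname{Var}A$ for all $\lambda\ge0$, and so $t_\sigma(\lambda)\ge\lambda-\rho\lambda^2/2$.

Let $r$ be the infimum in \eqref{eq:mean}. Then $\lambda(r-\tau)-\rho r\lambda^2/2\le c$ for all $\lambda>0$. If $r>\tau$, optimizing over $\lambda$ gives $(r-\tau)^2\le2\rho rc$. Solving for $r$ gives the second inequality in \eqref{eq:mean}.

The bound on $R(h)$ is trivial if $C(h)>1$, since $2\rho\ge1$. Otherwise we apply Theorem~\ref{thm:main}. Increasing $\tau$ by $1/m$ increases the right-hand side of \eqref{eq:mean} by at most $1/m+\sqrt{2/m}\le4/\sqrt m$. This proves (i).

\emph{Step 4: the matching experiment.}
Let $U$ take two values, and set $p_U=P_{X|U}$. With probability $1-2r$, the token is deterministic and $Q$ is the point mass on it. With probability $2r$, the token is uniform on two symbols. In that case $Q$ is the point mass on the wrong symbol with probability $\theta=\tau/(2r)$, and on the right symbol otherwise. The training loss is $\tau$, the value is $r$, and $I=2r\,\kl(\theta\|1/2)=J(\tau,r)$. Thus $B(\tau,J(\tau,r),0)\ge r$.

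For the reverse inequality, note that $t_1(\lambda)=2\log\frac2{1+e^{-\lambda}}$. The function
\[
w\mapsto\frac{t_1(\lambda)}2\big((1-w)\sigma+w\big)+\log\frac{1+(1-w)e^{-\lambda\sigma}+we^{-\lambda}}2
\]
is concave on $[0,1]$ and vanishes at $w=1$. Condition \eqref{eq:exact} says that its derivative at $w=1$ is nonnegative. The function is then nonpositive on $[0,1]$, which means that $t_\sigma(\lambda)=t_1(\lambda)$.

For $\lambda=\log\frac{2r-\tau}\tau$, we have $t_1(\lambda)=2\log\frac{2r-\tau}r$ and $t_1(\lambda)r-\lambda\tau=J(\tau,r)$. So \eqref{eq:mean} gives $B(\tau,J(\tau,r),0)\le r$. Condition \eqref{eq:exact} is an equality when $\sigma=1$. For $\sigma<1$ it holds for all large $\lambda$, since its two sides tend to $(1-\sigma)\log2$ and $0$. In particular $t_\sigma(\lambda)\to2\log2$, which settles the case $\tau=0$, where $J(0,r)=2r\log2$. \qed

\emph{Proof of \eqref{eq:two}.}
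The log-sum inequality for the pairs $(2r-\tau,r)$ and $(1-2r,1-2r)$ gives $J>\kl$. It is strict because the two ratios differ. Now put $x=1-\tau/r$ and $\phi(x)=(1+x)\log(1+x)-x$. Then $J=r(\phi(x)+\phi(-x))$ and $\kl(\tau\|r)\ge r\phi(-x)$. Since $\phi''$ is decreasing, $\phi(x)\le\phi(-x)$, so $J\le2\,\kl$. The limit follows from $J\sim rx^2$ and $\kl\sim rx^2/(2(1-r))$ as $x\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

Take an experiment with $D=0$. Fix $k\in[0,1]$ and $t\in(0,1)$, and set $s=tk/2$. For $z\in[0,t]$,
\[
\gamma_s(z)\ge\gamma_s(t)\ge\gamma_0(t)=1-t,
\]
because $\partial_s\gamma_s(t)=e^{-s}(t-2s)\ge0$ for $s\le t/2$. Moreover,
\[
0\le e^{-z}-\gamma_s(z)=e^{-s}\omega(s-z)+e^{-s}\omega(s)\le\tfrac12(z-s)^2+\tfrac12s^2.
\]
The last step holds because the two terms are the first-order Taylor remainders of $e^{-x}$ about $s$, evaluated at $z$ and at $0$. Using $\log y\le y-1$ with $y=e^{-z}/\gamma_s(z)$, we get
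\[
-\log\gamma_s(z)\le z+\frac{(z-s)^2+s^2}{2(1-t)}.
\]
Given $U=u$, apply Lemma~\ref{lem} with $S=\{y(Q)\}$ and $Z=tM(Q,\cdot)$. Since $S$ is a singleton, (b) holds if some token has probability above $1/2$, and (a) holds otherwise. The difference $\ell-M$ does not depend on the token, so averaging over $u$ gives
\[
\E\ell(Q,X')-\E\ell(Q,X)\le\frac It+\frac{t\,v_{(k)}}{2(1-t)},
\]
where
\[
v_{(k)}=\E\Big[M(Q,X)^2-kM(Q,X)+\tfrac{k^2}2\one\{X\ne y(Q)\}\Big]\ge0.
\]
By \eqref{eq:opt}, the gap is at most $I+\sqrt{2v_{(k)}I}$ for every $k\in[0,1]$. By \eqref{eq:bern} with $f=\ell-\beta\le1$, the same bound holds with $\E[f(X)^2]$ in place of $v_{(k)}$.

Now apply Theorem~\ref{thm:main} with
\[
T=\big(\ell,\ (\ell-\beta)^2,\ M^2,\ 1-M,\ \one\{x\ne y(q)\}\big).
\]
Given $h$, choose $k=(\frac1m\sum_iM_i)/\hat e\in[0,1]$. Every experiment with $\E T\le\hat T(h)+1/m$ has $\E[f(X)^2]\le\hat v_1+1/m$ and $v_{(k)}\le\hat v_2+3/m$. If $C(h)\le1$, the rounding adds at most $1/m+\sqrt{6/m}\le4/\sqrt m$ to the bound. If $C(h)>1$, the claim is trivial. \qed

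\subsection{Proof of Theorem~\ref{thm:vocab}}

Use $g=g(\cdot|x_{<i})$ as side information, and let $\Lambda'=\Lambda+\log_21/\alpha$. For $\tilde q=(1-\alpha)q+\alpha g$, the functions
\[
\ell(q,x)=-\frac1{\Lambda'}\log_2\tilde q(x),\qquad Y(q,x)=\frac1{\Lambda'}\log_2\frac{\tilde q(x)}{\alpha g(x)}
\]
take values in $[0,1]$. Their sum does not depend on $q$. In an experiment with $D=0$, it therefore has the same expectation at $X$ and at $X'$. So for any constant $k\ge0$ and $f=k-Y\le k$,
\[
\E\ell(Q,X')-\E\ell(Q,X)=\E f(X')-\E f(X).
\]
Apply Theorem~\ref{thm:main} with $T=(\ell,Y,1-Y,Y^2)$, and given $h$ choose $k=\bar Y/\Lambda'$. Every feasible experiment has $\E[f(X)^2]\le\hat v_Y/\Lambda'^2+3/m$. If $C(h)\le1$, inequality \eqref{eq:bern} gives
\[
R(h)\le\hat R(h)+\frac{\sqrt{2\hat v_YC(h)}+\bar YC(h)}{\Lambda'}+\varepsilon.
\]
If $C(h)>1$, the same bound follows from $\E f(X')-\E f(X)\le\E Y(Q,X)\le k+1/m$. Multiplying by $\Lambda'$ converts it to bits. \qed

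\end{document}
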